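\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\PP}{\mathbb{P}_{\hat{\rho}}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\LL}{\mathcal{L}}

\title{\LARGE \bf
The least mean square quantum smoother: \\ A proof by the classical product rule
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Ohki obtained recursive equations for the symmetric and skew parts of the least mean square estimate of a past observable under homodyne detection.
We give a short proof in the same setting: bounded system operators, an arbitrary initial system state, and a vacuum probe.
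The estimate is the normalized overlap of two solutions of one linear stochastic equation, and the smoother follows from It\^{o}'s classical product rule.
The proof needs neither the innovations theorem nor a martingale representation theorem, and it also shows that the estimates exist.
\end{abstract}

\section{INTRODUCTION}

The record of a continuous measurement carries information about the past of a quantum system as well as its present.
Present observables commute with the record, and Belavkin's filter computes their conditional expectations \cite{belavkin,bvhj}.
Past observables usually do not commute with it.
Ohki \cite{ohki} proposed to estimate them by least squares, and found forward equations for the symmetric and skew parts of the estimate \cite[Theorem 7]{ohki}; see also the exposition \cite{ohki2}.
The derivation in \cite{ohki} takes the existence of the estimates and the theory of the quantum filter as given.
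It writes the estimates as integrals against the innovation by the Fujisaki--Kallianpur--Kunita theorem \cite{fkk}, and identifies the unknown integrands by the quantum It\^{o} formula.

Two other lines of work are close to ours.
The first is the reference probability method of Bouten and van Handel \cite{bvh}, which rests on a change of noise due to Holevo \cite{holevo}.
Yanagisawa \cite{yanagisawa} and Gough \cite{gough} applied it to smoothing.
Its Bayes formula concerns conditional expectations, and their estimands commute with the record.
The second is the theory of weak values \cite{aav}.
Ohki's estimate is known to be a weak value \cite{ohki2,tsang}, and Gammelmark et al.\ \cite{gammelmark} compute weak values from a forward equation for a state and a backward equation for an effect operator.

In this paper, we prove Ohki's theorem by differentiating the weak value with respect to the end of the record.
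We borrow the ratio formula, the change of noise and the idea of normalizing last from the works above.
Our observation is that it suffices to apply them to two vectors, the evolved state vector $\psi_t$ and the vector $\varphi_t$ obtained by inserting the estimand at its own time.
Both solve the same classical linear equation, whether or not the estimand commutes with the record, and their overlap has no drift.

This simplifies the proof in two ways.
First, the estimate is explicit, so there is no integrand to be shown to exist and then identified.
The representation theorem, the innovations theorem on which it depends, and the quantum It\^{o} calculation all drop out.
Second, nothing heavier takes their place: we need no filtering equation, operator-valued change of measure or backward equation.
From quantum stochastic calculus we quote only the basic properties of the model, (U1) and (U2) below.

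Sections II and III define the estimates.
Section IV describes the model on Wiener space.
Section V proves the theorem and deduces a density operator form of the smoother.

\subsection*{Notation}
Hilbert spaces are complex and separable, and inner products are linear in the second argument.
Operators carry hats, $\LL(\HH)$ is the algebra of bounded operators on $\HH$, and $[\hat{X},\hat{Z}]_{\pm}:=\hat{X}\hat{Z}\pm\hat{Z}\hat{X}$.
Identity factors in tensor products are suppressed.

\section{BASIC DEFINITIONS}

A density operator $\hat{\rho}$ on $\HH$ gives the expectation $\PP[\hat{G}]:=\mathrm{Tr}[\hat{\rho}\hat{G}]$.
A measurement is described by a commutative von Neumann algebra $\YY\subseteq\LL(\HH)$.
We identify $\YY$ with an algebra $L^{\infty}$ of bounded random variables, and write $\hat{F}\in\YY$ for the operator corresponding to $F\in L^{\infty}$.
The law of the outcome is the probability measure $\mathrm{P}$ with $\PP[\hat{F}]=\int F\,d\mathrm{P}$.

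\section{LEAST MEAN SQUARE ESTIMATES}

\subsection{Definitions}

\begin{defn}
\label{def_estimates}
Let $\hat{G}\in\LL(\HH)$.
Its {\it least mean square estimate} $\QQ(\hat{G})$ given $\YY$, and the {\it symmetric and skew parts} $\QQ^{\pm}(\hat{G})$, are elements of $L^{1}(\mathrm{P})$ such that, for all $F\in L^{\infty}$,
\begin{align}
\PP[\hat{F}\hat{G}] &= \int F\,\QQ(\hat{G})\,d\mathrm{P},
\label{eq_def}
\\
\PP[\hat{F}\hat{G}\pm\hat{G}\hat{F}] &= 2\int F\,\QQ^{\pm}(\hat{G})\,d\mathrm{P}.
\label{eq_def_pm}
\end{align}
\end{defn}

Equations \eqref{eq_def_pm} are the orthogonality conditions of \cite[Definition 3]{ohki}.
There the solutions are sought in $\YY$.
We allow integrable ones because bounded ones need not exist, as an example in Section V shows.
When a bounded solution exists, the two definitions agree.

\subsection{Basic properties}

An integrable function is determined by its integrals against bounded functions.
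Hence the estimates, when they exist, are unique $\mathrm{P}$--a.s.\ and linear in $\hat{G}$.

Suppose that $\QQ(\hat{G})$ and $\QQ(\hat{G}^{\ast})$ exist.
Since $\PP[\hat{G}\hat{F}]$ is the complex conjugate of $\PP[\hat{F}^{\ast}\hat{G}^{\ast}]$, Eq.\ \eqref{eq_def_pm} is solved by
\begin{align}
\QQ^{\pm}(\hat{G})=\frac{1}{2}\Big(\QQ(\hat{G})\pm\overline{\QQ(\hat{G}^{\ast})}\Big).
\label{eq_parts}
\end{align}
If $\hat{G}$ commutes with $\YY$, then \eqref{eq_def_pm} says that $\QQ^{-}(\hat{G})=0$ and that $\QQ^{+}(\hat{G})=\QQ(\hat{G})$ is the quantum conditional expectation.

\section{MODEL AND LINEAR WAVE EQUATION}

\subsection{Model}

The system has a Hilbert space $\HH_{S}$, with inner product $(\cdot,\cdot)$ and norm $|\cdot|$, and starts in an arbitrary state $\hat{\rho}_{S}$.
The probe is a Bose field in the vacuum, and $\hat{\rho}$ is the product state.

We use the standard realization of the Fock space of the probe as $L^{2}$ of Wiener space \cite{parthasarathy}.
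Let $\mathrm{W}$ be Wiener measure, $\EE$ its expectation, $y_t$ the coordinate process and $\FF_t$ its completed filtration.
Then
\begin{align*}
\HH=L^{2}(\mathrm{W};\HH_{S}),\qquad \langle\xi,\eta\rangle=\EE[(\xi,\eta)].
\end{align*}
The vacuum is the constant $1$, and if $\hat{A}_t$ is the annihilation process, then $\hat{A}_t+\hat{A}_t^{\ast}$ is multiplication by $y_t$.
For real step functions $f$ of compact support, the exponential vectors are
\begin{align*}
e(f)=\exp\Big(\int_0^{\infty} f\,dy-\frac{1}{2}\int_0^{\infty} f^{2}\,ds\Big).
\end{align*}
Those with $f=0$ after time $t$ are total in $L^{2}(\FF_t)$.

Call $\hat{G}\in\LL(\HH)$ {\it $t$--adapted} if it acts as the identity on the tensor factor of the increments of $y$ after $t$.
These operators form a $\ast$--algebra, which grows with $t$, and they preserve the space of $\FF_t$--measurable vectors.

Let $\hat{H}=\hat{H}^{\ast}$ and $\hat{L}$ belong to $\LL(\HH_{S})$, and put
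\begin{align*}
\hat{K}:=-\mathrm{i}\hat{H}-\frac{1}{2}\hat{L}^{\ast}\hat{L},\qquad
\hat{C}:=\hat{L}+\hat{L}^{\ast}.
\end{align*}
The dynamics is given by the Hudson--Parthasarathy equation
\begin{align*}
d\hat{U}_t=\big(\hat{K}dt+\hat{L}d\hat{A}_t^{\ast}-\hat{L}^{\ast}d\hat{A}_t\big)\hat{U}_t,
\qquad \hat{U}_0=\hat{1}.
\end{align*}
Its solution has the following standard properties \cite{hp,parthasarathy}; see also \cite[Theorem 3.1]{barchielli}.
The second is the equation itself, written in matrix elements.

\smallskip
\noindent{\bf (U1)}
$\hat{U}_t$ is unitary and strongly continuous.
For $s\leq t$, $\hat{U}_t\hat{U}_s^{\ast}$ acts only on the system and the increments of $y$ in $[s,t]$.
In particular, $\hat{U}_t$ is $t$--adapted.

\smallskip
\noindent{\bf (U2)}
For $\eta=u\,e(f)$ and $\xi=w\,e(g)$ with $u,w\in\HH_{S}$, and for $\tau\leq t$,
\begin{align*}
&\langle\eta,(\hat{U}_t-\hat{U}_{\tau})\xi\rangle
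\\
&\quad=\int_{\tau}^{t}\big\langle\eta,\big(\hat{K}+f(s)\hat{L}-g(s)\hat{L}^{\ast}\big)\hat{U}_s\xi\big\rangle\,ds.
\end{align*}

A system operator $\hat{X}\in\LL(\HH_{S})$ evolves into the $t$--adapted operator $\hat{X}_t:=\hat{U}_t^{\ast}\hat{X}\hat{U}_t$.
The homodyne record is $\hat{Y}_s:=\hat{U}_s^{\ast}y_s\hat{U}_s$, which equals $\hat{U}_t^{\ast}y_s\hat{U}_t$ for $t\geq s$ by (U1).
So the algebra generated by the record up to $t$ is
\begin{align*}
\YY_t=\{\hat{F}=\hat{U}_t^{\ast}F\hat{U}_t \mid F\in L^{\infty}(\FF_t)\},
\end{align*}
and $\hat{Y}_s$ is identified with $y_s$.
We write $\mathrm{P}_t$, $\QQ_t$ and $\QQ_t^{\pm}$ for the law and the estimates associated with $\YY_t$.
The operator $\hat{X}_t$ commutes with $\YY_t$, and its conditional expectation $\pi_t(\hat{X}):=\QQ_t(\hat{X}_t)$ is the quantum filter.

\subsection{Linear wave equation}

The next statement is Holevo's change of noise \cite{holevo,bvh}, started at time $\tau$.
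We include its proof.

\begin{prop}
\label{prop_linear}
If $\xi\in\HH$ is $\FF_{\tau}$--measurable, then $\xi_t:=\hat{U}_t\xi$ has a continuous adapted version for $t\geq\tau$, and
\begin{align}
\xi_t=\xi_{\tau}+\int_{\tau}^{t}\hat{K}\xi_s\,ds+\int_{\tau}^{t}\hat{L}\xi_s\,dy_s.
\label{eq_linear}
\end{align}
\end{prop}

\begin{proof}
By (U1), $\xi_t$ is adapted and mean square continuous, so both sides of \eqref{eq_linear} are defined, and they are bounded linear functions of $\xi$.
We may therefore take $\xi=w\,e(g)$ with $g=0$ after $\tau$.
Let $\eta=u\,e(f)$.
Since $e(f)=1+\int_0^{\infty}f(s)\EE[e(f)|\FF_s]\,dy_s$, the It\^{o} isometry gives
\begin{align*}
\Big\langle\eta,\int_{\tau}^{t}\hat{L}\xi_s\,dy_s\Big\rangle
=\int_{\tau}^{t}f(s)\langle\eta,\hat{L}\xi_s\rangle\,ds.
\end{align*}
Thus \eqref{eq_linear} paired with $\eta$ is exactly (U2), and such $\eta$ are total.
The right side of \eqref{eq_linear} is the continuous version.
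\end{proof}

\section{MAIN RESULT: THE QUANTUM SMOOTHER}

\subsection{The smoothing equations}

We use two textbook facts.
The first is It\^{o}'s product rule, which also holds in Hilbert space \cite[Chap.\ 4]{daprato}:
if $d\psi=a\,dt+b\,dy$ and $d\varphi=a'dt+b'dy$ with continuous adapted coefficients, then
\begin{align*}
d(\psi,\varphi)=(d\psi,\varphi)+(\psi,d\varphi)+(b,b')\,dt.
\end{align*}
The second is that, for a bounded real predictable process $m$, the only solution of $dp=mp\,dy$ with $p_0=1$ is $p_t=\exp(\int_0^t m\,dy-\frac{1}{2}\int_0^t m^{2}ds)$ \cite[Theorem II.37]{protter}.

\begin{thm}
\label{thm_main}
In the model of Section IV, let $\tau\geq0$ and let $\hat{G}\in\LL(\HH)$ be $\tau$--adapted.
For $t\geq\tau$ the estimates below exist, have continuous versions, and satisfy
\begin{align}
d\QQ_t^{\pm}(\hat{G})
=\frac{1}{2}\Big\{&\QQ_t^{+}\big([\hat{C}_t,\hat{G}]_{\pm}\big)
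+\QQ_t^{-}\big([\hat{C}_t,\hat{G}]_{\mp}\big)
\nonumber\\
&-2\,\QQ_t^{\pm}(\hat{G})\,\pi_t(\hat{C})\Big\}\,d\nu_t,
\label{eq_main}
\end{align}
where $\hat{C}_t=\hat{L}_t+\hat{L}_t^{\ast}$ and $d\nu_t:=dy_t-\pi_t(\hat{C})\,dt$.
For $\hat{G}=\hat{X}_{\tau}$ with $\hat{X}\in\LL(\HH_{S})$, the initial values are $\QQ_{\tau}^{+}(\hat{X}_{\tau})=\pi_{\tau}(\hat{X})$ and $\QQ_{\tau}^{-}(\hat{X}_{\tau})=0$.
\end{thm}

The case $\hat{G}=\hat{X}_{\tau}$ is \cite[Theorem 7]{ohki}.

\begin{proof}
We may assume that $\hat{\rho}_{S}$ is given by a unit vector $v$.
Indeed, we can purify it on $\HH_{S}\otimes\HH_{S}$ and let all operators act trivially on the second copy, which changes no expectation.

{\it Step 1: The estimate is a ratio.}
Put $\psi_t:=\hat{U}_tv$ and $p_t:=|\psi_t|^{2}$.
For $t$--adapted $\hat{B}$, the overlap
\begin{align*}
\sigma_t(\hat{B}):=(\psi_t,\hat{U}_t\hat{B}v)
\end{align*}
is $\FF_t$--measurable and $\mathrm{W}$--integrable, and it vanishes where $p_t$ does.
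For $F\in L^{\infty}(\FF_t)$,
\begin{align*}
\PP[\hat{F}\hat{B}]=\langle\hat{U}_tv,F\hat{U}_t\hat{B}v\rangle=\EE[F\sigma_t(\hat{B})].
\end{align*}
The case $\hat{B}=\hat{1}$ shows that $d\mathrm{P}_t=p_t\,d\mathrm{W}$.
Hence \eqref{eq_def} is solved by
\begin{align}
\QQ_t(\hat{B})=\sigma_t(\hat{B})/p_t\qquad(0/0:=0),
\label{eq_ratio}
\end{align}
and $\QQ_t^{\pm}(\hat{B})$ exist by \eqref{eq_parts}.
In particular, $m_t:=\pi_t(\hat{C})=(\psi_t,\hat{C}\psi_t)/|\psi_t|^{2}$ is a bounded real Borel function of $\psi_t$.

{\it Step 2: Differentiate the ratio.}
By Proposition \ref{prop_linear}, both $\psi_t$ and $\varphi_t:=\hat{U}_t\hat{G}v$ solve \eqref{eq_linear}.
Since $\hat{K}+\hat{K}^{\ast}+\hat{L}^{\ast}\hat{L}=0$, the product rule gives
\begin{align}
d\sigma_t(\hat{G})=(\psi_t,\hat{C}\varphi_t)\,dy_t=\sigma_t(\hat{C}_t\hat{G})\,dy_t.
\label{eq_overlap}
\end{align}
For $\hat{G}=\hat{1}$ and $\tau=0$ this reads $dp_t=m_tp_t\,dy_t$.
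So $p_t$ is an exponential and never vanishes, and $d(1/p_t)=-(m_t/p_t)\,d\nu_t$.
The product rule for $\sigma_t(\hat{G})\cdot(1/p_t)$ now yields
\begin{align}
d\QQ_t(\hat{G})
&=\QQ_t(\hat{C}_t\hat{G})\,dy_t-m_t\QQ_t(\hat{G})\,d\nu_t
\nonumber\\
&\qquad-m_t\QQ_t(\hat{C}_t\hat{G})\,dt
\nonumber\\
&=\big\{\QQ_t(\hat{C}_t\hat{G})-m_t\QQ_t(\hat{G})\big\}\,d\nu_t.
\label{eq_smoother}
\end{align}
The estimates in \eqref{eq_smoother} are continuous because $\psi_t$, $\varphi_t$ and $1/p_t$ are.

{\it Step 3: Take the two parts.}
By \eqref{eq_parts}, $\QQ_t=\QQ_t^{+}+\QQ_t^{-}$.
Applying \eqref{eq_smoother} to $\hat{G}^{\ast}$ and conjugating, we find that $\widetilde{\QQ}_t:=\QQ_t^{+}-\QQ_t^{-}$ satisfies
\begin{align}
d\widetilde{\QQ}_t(\hat{G})=\big\{\widetilde{\QQ}_t(\hat{G}\hat{C}_t)-m_t\widetilde{\QQ}_t(\hat{G})\big\}\,d\nu_t.
\label{eq_conjugate}
\end{align}
Half the sum and half the difference of \eqref{eq_smoother} and \eqref{eq_conjugate} are the two equations \eqref{eq_main}.
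The initial values hold because $\hat{X}_{\tau}$ commutes with $\YY_{\tau}$.
\end{proof}

The integrals above were taken under $\mathrm{W}$.
On each interval $[\tau,T]$ they are the same under the physical law $\mathrm{P}_T$: they are limits in probability of Riemann sums, and $p_T>0$ makes the two measures equivalent on $\FF_T$.

By \eqref{eq_ratio} and the Cauchy--Schwarz inequality, $\int|\QQ_t(\hat{G})|^{2}d\mathrm{P}_t\leq\|\hat{G}\|^{2}$.
The estimates can nevertheless be unbounded.
Take a qubit with $\hat{H}=0$, $\hat{L}=|0\rangle\langle1|$, $v=|0\rangle$, $\tau=0$ and $\hat{G}=\hat{C}$.
Solving \eqref{eq_linear} gives $\psi_t=|0\rangle$ and $\varphi_t=e^{-t/2}|1\rangle+I_t|0\rangle$, where $I_t=\int_0^te^{-s/2}dy_s$.
So $p_t=1$, and $\QQ_t^{+}(\hat{G})=I_t$ is Gaussian.
This is the reason for using $L^{1}$ in Definition \ref{def_estimates}.

\subsection{Density operator form}

Equation \eqref{eq_main} is not closed, since it involves estimates of further operators.
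A closed form is given in \cite{ohki} under a nondemolition condition.
Our two vectors supply one without that condition.
It is a forward version of the weak value formula of \cite{gammelmark,tsang}.

\begin{cor}
\label{cor_density}
In the model of Section IV, fix $\tau\geq0$ and $\hat{X}\in\LL(\HH_{S})$.
There are random trace class operators $\hat{\rho}_t$ and $\hat{\chi}_t$ on $\HH_{S}$ such that, for $\hat{Z}\in\LL(\HH_{S})$ and $t\geq\tau$,
\begin{align*}
\pi_t(\hat{Z})=\mathrm{Tr}[\hat{\rho}_t\hat{Z}],\qquad
\QQ_t(\hat{Z}_t\hat{X}_{\tau})=\mathrm{Tr}[\hat{\chi}_t\hat{Z}].
\end{align*}
Moreover $\hat{\chi}_{\tau}=\hat{X}\hat{\rho}_{\tau}$, and the equation
\begin{align}
d\hat{\chi}_t
&=\big(\hat{K}\hat{\chi}_t+\hat{\chi}_t\hat{K}^{\ast}+\hat{L}\hat{\chi}_t\hat{L}^{\ast}\big)\,dt
\nonumber\\
&\quad+\big(\hat{L}\hat{\chi}_t+\hat{\chi}_t\hat{L}^{\ast}-\mathrm{Tr}[\hat{\rho}_t\hat{C}]\,\hat{\chi}_t\big)\,d\nu_t
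\label{eq_density}
\end{align}
holds when traced against any $\hat{Z}\in\LL(\HH_{S})$.
\end{cor}

\begin{proof}
Take $\hat{G}=\hat{X}_{\tau}$ in the preceding proof.
Let $\hat{\rho}_t$ and $\hat{\chi}_t$ be the partial traces, over the second copy of $\HH_{S}$, of the rank one operators $(\psi_t,\cdot)\psi_t/p_t$ and $(\psi_t,\cdot)\varphi_t/p_t$.
The trace formulas are then \eqref{eq_ratio}, and $\varphi_{\tau}=\hat{X}\psi_{\tau}$ gives the initial value.
By \eqref{eq_linear},
\begin{align*}
d(\psi_t,\hat{Z}\varphi_t)
&=\big(\psi_t,(\hat{K}^{\ast}\hat{Z}+\hat{Z}\hat{K}+\hat{L}^{\ast}\hat{Z}\hat{L})\varphi_t\big)\,dt
\\
&\quad+\big(\psi_t,(\hat{L}^{\ast}\hat{Z}+\hat{Z}\hat{L})\varphi_t\big)\,dy_t.
\end{align*}
The product rule with $1/p_t$, as in \eqref{eq_smoother}, gives \eqref{eq_density}.
\end{proof}

For $\hat{X}=\hat{1}$ and $\tau=0$, Eq.\ \eqref{eq_density} is the stochastic master equation for $\hat{\rho}_t$, so the filter comes out of the same calculation.
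For self-adjoint $\hat{X}$, Eq.\ \eqref{eq_parts} gives $\QQ_t^{+}(\hat{X}_{\tau})=\mathrm{Re}\,\mathrm{Tr}[\hat{\chi}_t]$ and $\QQ_t^{-}(\hat{X}_{\tau})=\mathrm{i}\,\mathrm{Im}\,\mathrm{Tr}[\hat{\chi}_t]$.

\section{CONCLUSIONS}

For homodyne detection with bounded system operators and a vacuum probe, the least mean square estimate of a past observable is $(\psi_t,\varphi_t)/|\psi_t|^{2}$.
Ohki's two smoothing equations are the symmetric and skew parts of the It\^{o} differential of this ratio.
The ratio also proves that the estimates exist, and it leads to a closed forward equation that runs alongside the filter.

\end{document}
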